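# Controllability of Generically Weighted Opinion Networks under Every Sparse Input Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** An external agent wants to steer the opinions of $N$ individuals who repeatedly average the opinions of their neighbors, but she can influence only $s$ of them per time step. Sparse controllability means that *some* schedule of supports allows this. We ask when *every* schedule does, in the minimum of $\lceil N/s\rceil$ steps. Suppose that individuals also place generic weights on their own opinions. We prove that, on any strongly connected network, any $N$ single-node inputs at distinct times control the whole opinion vector. For $s\le N/2$ and generic reputations, all schedules with at most $s$ inputs in each step after the first have full rank if and only if every cut with at least $s$ nodes on each side has rank at least $s$. In directed and undirected Erdős–Rényi graphs with edge probability $p\le 1/2-\varepsilon$, the largest such $s$ equals the minimum degree with high probability. Without self-weights, a certain schedule with one idle step always fails. However, for constant $p$ and generic edge weights, with high probability all schedules having between $1$ and $N^{1/3}$ inputs per step still have full rank.

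**Keywords.** Opinion dynamics, sparse controllability, actuator scheduling, structural controllability, cut-rank, Erdős–Rényi graph

## 1. Introduction

Suppose that a manipulative agent wants to bring the opinions in a social network to a prescribed state, and can reach only a few people at a time. The opinion vector $x_k\in\mathbb R^N$ follows the DeGroot-type model [1, 2]

$$x_k=\bar A x_{k-1}+u_k,\qquad \operatorname{supp}(u_k)\subseteq S_k, \tag{1.1}$$

where $\bar A$ is row-stochastic. We call $(S_1,\dots,S_K)$ a *schedule*, and a pair $(k,i)$ with $i\in S_k$ a *nudge*. Each nudge supplies one real parameter. Reaching arbitrary targets therefore takes at least $N$ nudges, and at least $\lceil N/s\rceil$ steps if $|S_k|\le s$.

Joseph, Nettasinghe, Krishnamurthy and Varshney [1] restrict the supports to a family $\mathcal U$ of $s$-element sets that covers the network. They bound from below the probability that an Erdős–Rényi graph admits some controlling schedule of some finite length. Their agent must thus be able to reach everyone, and must be free to fit the supports to the graph. This leaves a basic question: *does it matter whom the agent reaches and when, or only how many nudges she has?* We characterize the networks for which, under generic weights, only the number matters. A schedule with $n$ nudges has *full rank* if the states it reaches from zero form a space of dimension $\min\{n,N\}$.

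**Theorem 1.1 (Informal statement of main results).** *In (a)–(c), every individual places a generic positive weight on her own opinion. In (b) and (c), the reputations of the individuals (Section 2.1) are generic too.*

*(a) One nudge per step: On every strongly connected network, with arbitrary positive edge weights, all schedules with $|S_k|\le1$ have full rank.*

*(b) Several nudges per step: Let $s\le N/2$. All schedules with $|S_k|\le s$ for $k\ge2$ have full rank if and only if the weighted adjacency matrix has rank at least $s$ across every cut with at least $s$ nodes on each side.*

*(c) Erdős–Rényi graphs: If $p\le1/2-\varepsilon$, the largest such $s$ is the minimum degree, with high probability. If $Np(1-p)/\log N\to\infty$ and the edges are weighted by reputation alone, it is $(1+o(1))N\min\{p,2p(1-p)\}$ with high probability.*

*(d) No self-weights: Statement (a) fails on every network. However, for constant $p$ and generic edge weights, with high probability all schedules with $1\le|S_k|\le N^{1/3}$ have full rank.*

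The theorem has three main consequences.

- Where (b) applies, every sequence of $\lceil N/s\rceil$ sets from every family $\mathcal U$ controls the network. The sparsity pattern is irrelevant, and the family need not cover the network.
- The same weights serve all schedules, so the schedule may be picked by an adversary who knows the network.
- In (b), two-step schedules are the only obstruction. If they all have full rank, then so do schedules of every length.

The PBH test does not apply to a prescribed time-varying schedule. Instead, we scale the rows of the state matrix by indeterminates and show that each ordering of the nodes singles out one monomial of the controllability determinant. Its coefficient is a product of minors. We then build an ordering, adapted to the schedule, for which none of these minors vanishes.

### 1.1. Practical context and examples

1. A campaign's itinerary is often fixed by travel and venue constraints. In the setting of Theorem 1.1(b), every itinerary that meets $s$ people per day gains control on day $\lceil N/s\rceil$.
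2. A platform tries to stop an advertiser by announcing which of her planned messages it will block. In the same setting, she keeps control whenever $N$ messages survive, whichever they are.

The results concern rank. As in [1], the input amplitudes are unrestricted, and the energy needed can be very large [3].

### 1.2. Related work

Joseph and Murthy [4] characterized the existence of a controlling sparse schedule, and [1] extended their test to support patterns. Later work designs schedules [5, 6, 7]; see the survey [8]. Ballotta, Joseph and Thete [7] show that a natural greedy design can fail to give controllability.

Controllability under all switching sequences is the pathwise controllability of Babaali and Egerstedt [9]. Their sufficient conditions [10] use van der Waerden's theorem and need long horizons. The dual problem is studied as space-time sampling [11, 12]. We know of no earlier characterization of the networks on which all sparse schedules attain the counting bound.

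For fixed input nodes, generic controllability goes back to Lin [13], and Cowan et al. [14] stressed the role of self-loops. O'Rourke and Touri [15] treated unweighted random graphs with a fixed input vector. For $s$ fixed input nodes in an undirected $s$-connected graph with self-loops and free weights, the horizon $\lceil N/s\rceil$ can be deduced from the Győri–Lovász partition theorem [16]. Expansions of controllability determinants over disjoint walks appear in work of Poljak [17]. Their terms can cancel because the same weights recur at each step [18]. Excluding this cancellation for all schedules is the main step of our proof.

Our cut condition is the real, directed analogue of the rank connectivity studied by Oum [19]. The construction of the ordering is modeled on the growth process of Diaconis and Fulton [20].

**Organization.** Section 2 gives the model, and Section 3 treats arbitrary networks. Sections 4 and 5 treat Erdős–Rényi graphs with and without self-weights. The longer proofs are in the appendices.

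**Notation.** Throughout, $N\ge2$, $[N]=\{1,\dots,N\}$ and $J^c=[N]\setminus J$. The submatrix of $M$ with rows $U$ and columns $V$ is $M[U,V]$, and $I_S$ has the columns $e_i$, $i\in S$. An empty determinant equals $1$. "Almost every" refers to Lebesgue measure, and "w.h.p." means with probability tending to $1$ as $N\to\infty$.

## 2. Opinion Dynamics Model

### 2.1. Network model

A *network* is a nonnegative $N\times N$ matrix $G$ with zero diagonal, where $G_{ij}>0$ means that $i$ listens to $j$. Given *reputations* $w\in(0,\infty)^N$ and *self-weights* $z\in(0,\infty)^N$, we set

$$\bar A=\operatorname{diag}(Gw+z)^{-1}\big(G\operatorname{diag}(w)+\operatorname{diag}(z)\big). \tag{2.1}$$

The self-weights may be arbitrarily small. The case $z=0$ is considered in Section 5.

We write $A$ for the adjacency matrix of an Erdős–Rényi graph. Its diagonal is zero, and its other entries are Bernoulli$(p)$. They are independent in the directed model, and independent subject to $A=A^{\mathsf T}$ in the undirected model. The *minimum degree* $\delta$ is the smallest row or column sum of $A$. Taking $G=A$ and $z=0$ in (2.1) gives the rank-one weight model of [1].

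### 2.2. Sparsity model

For a schedule $\mathcal S=(S_1,\dots,S_K)$, whose sets may be empty, put $n_k=|S_1|+\dots+|S_k|$ and $n_0=0$. For $\Phi\in\mathbb R^{N\times N}$, define

$$R_{\mathcal S}(\Phi)=\begin{bmatrix}\Phi^{K-1}I_{S_1}&\Phi^{K-2}I_{S_2}&\cdots&I_{S_K}\end{bmatrix}.$$

The schedule has full rank for $\Phi$ if this matrix has rank $\min\{n_K,N\}$.

**Definition 2.1 (Universality).** The matrix $\Phi$ is *$s$-universal* if every schedule with $|S_k|\le s$ for all $k\ge2$ has full rank for $\Phi$.

This covers all the unconstrained, piecewise and block sparse schedules of [1]. Leaving $S_1$ unrestricted strengthens the positive results and allows an exact converse.

## 3. Universal Controllability of General Networks

We begin with a criterion for general linear systems.

**Theorem 3.1 (Criterion for universality).** *Let $1\le s<N$ and $\Phi(\theta)=\Phi_0+\operatorname{diag}(\theta)H$, where $\Phi_0,H\in\mathbb R^{N\times N}$ and $\det\Phi(\theta)\not\equiv0$. Suppose that*

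*(a) every principal minor of $H$ of order less than $N$ is nonzero, and*

*(b) every minor of $H$ of order $N-s,\dots,N-1$ is nonzero.*

*Then $\Phi(\theta)$ and $\Phi(\theta)^{\mathsf T}$ are $s$-universal for almost every $\theta\in\mathbb R^N$.*

*Proof.* See Appendix A. ∎

For one nudge per step, only the self-weights need to be generic.

**Theorem 3.2 (One nudge per step).** *Fix a network $G$ and reputations $w$. If $G$ is strongly connected, then $\bar A$ and $\bar A^{\mathsf T}$ are $1$-universal for almost every $z$. Otherwise, for every $z$, there is a node whose nudges never control the network, however many there are.*

*Proof.* See Appendix B.1. ∎

Some genericity is necessary. On the complete graph with equal weights, repeated nudges of one node reach a space of dimension at most two.

For larger $s$, the relevant quantity is the *cut-rank* $\rho(J)=\operatorname{rank}G[J^c,J]$.

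**Definition 3.3 (Rank connectivity).** For $1\le s\le N/2$, the network $G$ is *$s$-rank-connected* if $\rho(J)\ge s$ whenever $s\le|J|\le N-s$. The largest such $s$ is denoted by $\kappa(G)$, with $\kappa(G)=0$ if there is none.

In particular, $1$-rank-connected means strongly connected.

**Theorem 3.4 (Characterization of universality).** *For a network $G$ and $1\le s\le N/2$, the following are equivalent:*

*(a) $G$ is $s$-rank-connected.*

*(b) For almost every $(w,z)$, both $\bar A$ and $\bar A^{\mathsf T}$ are $s$-universal.*

*(c) For some $(w,z)$, every two-step schedule with $|S_2|=s$ has full rank for $\bar A$.*

*Proof.* See Appendix B.2. ∎

When all edge weights are free, the condition becomes ordinary connectivity. A directed graph is *$s$-connected* if it stays strongly connected after the removal of any set of fewer than $s$ nodes.

**Corollary 3.5 (Free weights).** *Let $1\le s\le N/2$. Consider the stochastic matrices whose support consists of the diagonal and the edges of a given directed graph. If the graph is $s$-connected, almost all of them are $s$-universal. Otherwise none is.*

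*Proof.* See Appendix B.3. ∎

The statements about $\bar A^{\mathsf T}$ concern observation. A *poll* reads one coordinate of $x_k$ at one time $k\ge0$.

**Corollary 3.6 (Polling).** *Let $\bar A^{\mathsf T}$ be $s$-universal, let $u_k=0$, and suppose that at most $s$ individuals are polled at each time. Then any $N$ distinct polls determine $x_0$. Any $N+2e$ distinct polls determine $x_0$ even if up to $e$ of the answers are false.*

*Proof.* The map from $x_0$ to the answers is $R_{\mathcal S}(\bar A^{\mathsf T})^{\mathsf T}$, where $\mathcal S$ lists the polled sets in reverse order. This gives the first claim. Two initial states that each fit all but $e$ of the $N+2e$ answers agree on $N$ polls, so they are equal. ∎

## 4. Universal Controllability in Erdős–Rényi Graphs

Let $s^*$ be the largest $s\le N/2$ for which $\bar A$ is $s$-universal, with $s^*=0$ if there is none.

**Theorem 4.1 (Sparsity threshold).** *Let $A$ be a directed or undirected Erdős–Rényi graph with $p=p(N)$. Let $G_{ij}=A_{ij}W_{ij}$, where $W$ is any deterministic matrix with positive entries. Let $(w,z)$ be independent of $A$ and have a density on $(0,\infty)^{2N}$.*

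*(a) If $p\le1/2-\varepsilon$ for a fixed $\varepsilon>0$, then $s^*=\delta$ w.h.p.*

*(b) If $G=A$ and $Np(1-p)/\log N\to\infty$, then w.h.p.*

$$s^*=(1+o(1))\,N\min\{p,\;2p(1-p)\}.$$

*Proof.* See Appendix C. ∎

### 4.1. Dependence on parameters

- *Sparsity $s$.* In an undirected graph, nudge a node $v$ of minimum degree, and in the next step nudge $v$ and all its neighbors. The first nudge is then redundant. So, for undirected graphs, the threshold in (a) is unchanged if we also require $|S_1|\le s$.

- *Small $p$.* Fix $s$ and let $Np=\log N+(s-1)\log\log N+c$. By the limit law for the minimum degree [21], the undirected network is $s$-universal with probability tending to $\exp(-e^{-c}/(s-1)!)$.

- *Large $p$.* The threshold in (b) peaks at $p=1/2$. Below this value the obstruction is an individual with few neighbors. Above it, the obstruction is a pair whose neighborhoods differ in few places.

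- *Other graph models.* The simulations in [1] find power-law graphs hard to control. Without self-weights, $\ell$ leaves attached to $h$ nodes give $\bar A$ nullity at least $\ell-h$, so sparse controllability needs $s\ge\ell-h$ [4]. With generic self-weights, Theorem 3.2 applies to every connected graph, whatever its degrees.

### 4.2. Design of sparse inputs

If $\bar A$ is $s$-universal, no search over supports is needed. Take any schedule $\mathcal S$ of $K=\lceil N/s\rceil$ sets of size $s$. The amplitudes that reach a target $x_f$ are found from the linear system $R_{\mathcal S}(\bar A)u=x_f-\bar A^Kx_0$, which is always solvable.

## 5. Networks without Self-Weights

Self-weights cannot simply be dropped from Section 3.

**Proposition 5.1.** *No matrix $\Phi$ with zero diagonal is $1$-universal.*

*Proof.* Nudge node $i$ once, wait one step, and then nudge it $N-1$ more times. The columns of $R_{\mathcal S}(\Phi)$ are $\Phi^Ne_i,\Phi^{N-2}e_i,\dots,e_i$. Since $\operatorname{tr}\Phi=0$, the Cayley–Hamilton theorem makes them dependent. ∎

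For dense random graphs, a positive result survives if idle steps are excluded. Call a schedule *steady* if $1\le|S_k|\le N^{1/3}$ for all $k$.

**Theorem 5.2 (No self-weights).** *Fix $p\in(0,1)$. Each of the following holds w.h.p.*

*(a) Let $A$ be directed or undirected. For almost every stochastic matrix with the same support as $A$, all steady schedules have full rank.*

*(b) Let $A$ be directed, and take $G=A$ and $z=0$ in (2.1). For almost every $w$, all steady schedules with $|S_1|\ge s_0$ have full rank, where $s_0$ depends only on $p$.*

*Proof.* See Appendix D. ∎

Part (a) concerns the general weight model described in the introduction of [1], and part (b) concerns its directed rank-one model. In the latter, for $s_0\le s\le N^{1/3}$, every sequence of $\lceil N/s\rceil$ supports of size $s$ controls the network.

## 6. Conclusion

With generic reputations and self-weights, rank connectivity decides whether all sparse schedules control a network in minimum time. For one nudge per step, strong connectivity is enough. In Erdős–Rényi graphs with $p\le1/2-\varepsilon$, the largest sparsity with this property is the minimum degree.

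The picture without self-weights is less complete. Theorem 5.2 does not cover $p\to0$, the undirected rank-one model, or a first step smaller than $s_0$ in the directed rank-one model. We also leave open whether the weights of a random graph can all be taken equal.

## Appendix A. Proof of Theorem 3.1

We first reduce the problem to a determinant. We then attach a coefficient of this determinant to each ordering of the nodes, and finally construct an ordering whose coefficient is nonzero.

### A.1. Three reductions

**(R1) Scaling.** If $c\ne0$ and $D$ is invertible and diagonal, then replacing $\Phi$ by $cD^{-1}\Phi D$ only rescales the rows and columns of $R_{\mathcal S}(\Phi)$ and $R_{\mathcal S}(\Phi^{\mathsf T})$. Their ranks do not change.

**(R2) One example suffices.** Let $\Phi$ be a rational function of parameters ranging over an open subset of an affine space. If a schedule has full rank at one point, some maximal minor is a nonzero rational function, so the schedule has full rank almost everywhere. There are only countably many schedules, so this applies simultaneously to any collection of them.

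**(R3) Tight schedules.** Call a schedule *tight* if $n_K=N$ and $S_K\neq\emptyset$. Every schedule $\mathcal S$ yields a tight schedule $\mathcal S'$ as follows.

- If $n_K<N$, append $N-n_K$ steps with one nudge each. Then $\Phi^{N-n_K}R_{\mathcal S}$ consists of columns of $R_{\mathcal S'}$.
- If $n_K\ge N$, stop at the $N$th nudge, ordering the nudges within a step arbitrarily. Then $\Phi^jR_{\mathcal S'}$ consists of columns of $R_{\mathcal S}$ for some $j\ge0$.

In both cases, $\mathcal S$ has full rank if $\Phi$ and $R_{\mathcal S'}(\Phi)$ are nonsingular.

### A.2. A monomial that cannot cancel

Fix a tight schedule and a total order on $[N]$. Define

$$U_k=\{\text{the first }n_{k-1}\text{ elements of }S_k^c\},\qquad V_k=U_k\cup S_k. \tag{A.1}$$

This is possible because $n_{k-1}\le N-|S_k|$. Note that $|U_k|=|V_{k-1}|$.

**Lemma A.1.** *Let $H$ be any real $N\times N$ matrix. If $\det H[U_k,V_{k-1}]\ne0$ for $k=2,\dots,K$, then $\det R_{\mathcal S}(\operatorname{diag}(\theta)H)$ is a nonzero polynomial in $\theta$.*

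*Proof.* Put $M=\operatorname{diag}(\theta)H$ and $\theta^U=\prod_{i\in U}\theta_i$. Let $R_1=I_{S_1}$ and $R_k=[MR_{k-1}\;\;I_{S_k}]$, so that $R_K=R_{\mathcal S}(M)$.

For $|V|=n_k$, let $\Delta_k(V)$ be the minor of $R_k$ on the rows $V$. It vanishes unless $S_k\subseteq V$. If $S_k\subseteq V$ and $k\geq2$, expansion along the columns $I_{S_k}$ and the Cauchy–Binet formula give

$$\Delta_k(V)=\pm\,\theta^{V\setminus S_k}\sum_{|V'|=n_{k-1}}\det H[V\setminus S_k,V']\,\Delta_{k-1}(V').$$

Iterating, we obtain

$$\det R_K=\sum_{U'_2,\dots,U'_K}\pm\prod_{k=2}^K\theta^{U'_k}\det H[U'_k,\,U'_{k-1}\cup S_{k-1}], \tag{A.2}$$

where $U'_1=\emptyset$ and each $U'_k$ ranges over the subsets of $S_k^c$ of size $n_{k-1}$.

Give $\theta_i$ a weight equal to the position of $i$ in the order. Among the choices of $U'_k$, the set $U_k$ is the unique minimizer of the total weight of $\theta^{U'_k}$. Hence only one term of (A.2) has the monomial $\prod_k\theta^{U_k}$. Its coefficient is $\pm\prod_k\det H[U_k,V_{k-1}]\ne0$. ∎

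### A.3. Construction of the order

Let $H$ satisfy conditions (a) and (b) of Theorem 3.1, and let $\mathcal S$ be tight with $|S_k|\le s$ for $k\ge2$. We construct sets $P_1\subseteq\dots\subseteq P_K$ such that

$$|P_k|=n_k,\qquad S_k\subseteq P_k,\qquad \det H[P_k\setminus S_k,P_{k-1}]\ne0\quad(k\ge2). \tag{A.3}$$

Start with $P_1=S_1$. Suppose that $P=P_{k-1}$ has been chosen. Tightness gives $|P|<N$, so $H[P,P]$ is nonsingular by (a). If $S_k=\emptyset$, take $P_k=P$.

Otherwise $|P|\le N-|S_k|$, so $H[S_k^c,P]$ consists of columns of a square submatrix of order $N-|S_k|$. By (b), it has rank $|P|$. Its rows indexed by $P\setminus S_k$ are independent, because they are rows of $H[P,P]$. Extend them to a basis of its row space, indexed by $U\subseteq S_k^c$. Then $P_k=U\cup S_k$ contains $P$ and satisfies (A.3).

Now order $[N]$ so that every $P_k$ is an initial segment. Since $S_k\subseteq P_k$, the sets in (A.1) are $U_k=P_k\setminus S_k$ and $V_k=P_k$. By Lemma A.1, $\det R_{\mathcal S}(\Theta H)\not\equiv0$, where $\Theta=\operatorname{diag}(\theta)$.

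The entries of $(\Phi_0+\Theta H)^j$ have degree at most $j$ in $\theta$, and their part of degree $j$ is $(\Theta H)^j$. Hence $\det R_{\mathcal S}(\Theta H)$ is the homogeneous part of degree $\sum_k(K-k)|S_k|$ of $\det R_{\mathcal S}(\Phi(\theta))$. The latter is therefore a nonzero polynomial. By (R2) and (R3), $\Phi(\theta)$ is $s$-universal almost everywhere.

Finally, $H^{\mathsf T}$ also satisfies (a) and (b), and $H^{\mathsf T}\Theta=\Theta^{-1}(\Theta H^{\mathsf T})\Theta$ for invertible $\Theta$. By (R1), $\det R_{\mathcal S}(H^{\mathsf T}\Theta)\not\equiv0$, and the same argument applies to $\Phi(\theta)^{\mathsf T}$. ∎

## Appendix B. Proofs for General Networks

### B.1. Proof of Theorem 3.2

Let $L=\operatorname{diag}(Gw)-G\operatorname{diag}(w)$. Then $\bar A=I-\operatorname{diag}(\theta)L$, where $\theta_i=1/((Gw)_i+z_i)$. The map $z\mapsto\theta$ is a diffeomorphism onto an open set.

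Suppose that $G$ is strongly connected. If $T\ne\emptyset$ and $(Ly)_i=0$ for all $i\notin T$, then $y$ attains its maximum and its minimum on $T$. Indeed, an extreme value at $i\notin T$ is shared by everyone to whom $i$ listens, and so propagates to $T$.

Let $P\ne[N]$, and extend a kernel vector of $L[P,P]$ by zeros. Taking $T=P^c$ shows that it vanishes. Next, extend a kernel vector of $L[\{i\}^c,\{j\}^c]$ by $y_j=0$. Taking $T=\{i\}$ shows that it is constant, and hence zero. Thus Theorem 3.1 applies with $s=1$, $\Phi_0=I$ and $H=-L$.

If $G$ is not strongly connected, then $G[J^c,J]=0$ for some nonempty proper set $J$. Nudges in $J$ never affect $J^c$. ∎

### B.2. Proof of Theorem 3.4

Clearly (b) implies (c). Assume (c), and let $s\le|J|\le N-s$. Take $S_1=J$ and any $S_2\subseteq J$ of size $s$. The rows of $R_{\mathcal S}(\bar A)$ indexed by $J^c$ have rank $\rho(J)$, and there are $|J|$ other rows. Full rank gives $|J|+s\le|J|+\rho(J)$, which is (a).

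The implication from (a) to (b) uses two lemmas. The first is a rank computation of the kind used for mixed matrices [22]. It relies on Rado's theorem [23]: finitely many finite sets of vectors have linearly independent representatives if and only if, for each $j$, any $j$ of the sets together span a space of dimension at least $j$.

**Lemma B.1.** *If $G$ is $s$-rank-connected, then it is $t$-rank-connected for $1\le t\le s$. Moreover, for almost every $\zeta$, the matrix $H=G+\operatorname{diag}(\zeta)$ is nonsingular and satisfies conditions (a) and (b) of Theorem 3.1.*

*Proof.* If $|J|<s$, enlarge $J$ to a set $J'$ of size $s$. The columns of $G[J'^c,J']$ are independent, so $\rho(J)=|J|$. Similarly, $\rho(J)=|J^c|$ if $|J^c|<s$. This proves the first claim.

Every principal minor of $H$ is a nonzero polynomial in $\zeta$. It remains to show the same for $\det H[S^c,P]$, where $|S|=t\in\{1,\dots,s\}$ and $|P|=N-t$.

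Column $v$ of this matrix is $g_v+\zeta_vf_v$, where $g_v$ and $f_v$ are the restrictions of $Ge_v$ and $e_v$ to $S^c$. By multilinearity, it suffices to find independent representatives of the pairs $\{g_v,f_v\}$, $v\in P$. For $E\subseteq P$, the pairs indexed by $E$ span a space of dimension

$$|E\setminus S|+\operatorname{rank}G[(E\cup S)^c,E]. \tag{B.1}$$

Choose $J$ with $E\subseteq J\subseteq E\cup S$ and $|J|=\max\{|E|,t\}$. Then $t\le|J|\le N-t$, so $\rho(J)\ge t$. The matrix in (B.1) arises from $G[J^c,J]$ by deleting $|S\setminus E|$ rows and columns in total. Its rank is therefore at least $t-|S\setminus E|=|E\cap S|$. So (B.1) is at least $|E|$, and Rado's theorem applies. ∎

**Lemma B.2.** *Let $G$ be strongly connected and $M=\operatorname{diag}(\theta)(G+\operatorname{diag}(\zeta))$, with $\theta>0$ and $\zeta\ge0$. A transformation as in (R1) takes $M$ to the matrix (2.1), for some $w>0$ and $z_i=\zeta_iw_i$.*

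*Proof.* By the Perron–Frobenius theorem, $Mw=\lambda w$ for some $w>0$ and $\lambda>0$. The matrix $\lambda^{-1}\operatorname{diag}(w)^{-1}M\operatorname{diag}(w)$ is row-stochastic. It is also a row scaling of $G\operatorname{diag}(w)+\operatorname{diag}(z)$, so it equals (2.1). ∎

Now assume (a). By Lemma B.1, $G$ is strongly connected, and we can choose $\zeta>0$ for which $H$ has the stated properties. Theorem 3.1, with $\Phi_0=0$, gives $\theta>0$ such that $\operatorname{diag}(\theta)H$ and its transpose are $s$-universal. Lemma B.2 gives one pair $(w,z)$ with the same property, and (R2) gives (b). ∎

### B.3. Proof of Corollary 3.5

Suppose that the graph is $s$-connected, and give its edges generic positive weights $G$. By König's theorem, $\rho(J)$ is the least number of rows and columns covering the nonzero entries of $G[J^c,J]$. If $s\le|J|\le N-s$, removing a cover of size less than $s$ would leave nodes on both sides and destroy strong connectivity. So $G$ is $s$-rank-connected, and Theorem 3.4 and (R2) give the claim.

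Otherwise there is a partition $[N]=X\cup Z\cup Y$, with $X,Y$ nonempty and $|Z|<s$, such that nobody in $Y$ listens to $X$. Moving nodes into $Z$, we may assume $|Z|=s-1$. Choose $X\subseteq J\subseteq X\cup Z$ with $|J|=\max\{|X|,s\}$, so that $s\le|J|\le N-s$. For any weights, the nonzero entries of $G[J^c,J]$ lie in the rows $Z\setminus J$ or the columns $Z\cap J$. Hence $\rho(J)<s$, and condition (c) of Theorem 3.4 fails. ∎

## Appendix C. Proof of Theorem 4.1

By Theorem 3.4, $s^*=\kappa(G)$ almost surely. We have $\kappa(G)=\kappa(G^{\mathsf T})$, and $G^{\mathsf T}$ is a random matrix of the same type with the same $\delta$. So it suffices to estimate $\rho(J)$ for $|J|\le N/2$, and then to apply the estimates to both matrices. In both graph models, the entries of $A[J^c,J]$ are independent.

If $\rho(J)<|J|$, then $\kappa(G)<|J|$ by the first claim of Lemma B.1. Take $J$ to consist of a node and its listeners, in $G$ or in $G^{\mathsf T}$. This gives

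$$\kappa(G)\le\delta. \tag{C.1}$$

### C.1. Toolbox

We use standard tools for the rank of random matrices: unique neighbors, minimal dependent sets of columns, and Odlyzko's subspace bound [24, 25]. Put $\sigma=p(1-p)$ and $q=\min\{p,1-p\}\ge\sigma$.

For $Y\subseteq[N]$, let $\Gamma(Y)$ be the set of $i\notin Y$ such that $A_{ij}=1$ for exactly one $j\in Y$. Such a row of $G$ is not orthogonal to any vector with support $Y$. Therefore

$$G[J^c,J]\text{ has a kernel vector with support }Y\ \Longrightarrow\ \Gamma(Y)\subseteq J\setminus Y. \tag{C.2}$$

**Lemma C.1.** *For $r<n\le N/2$, the probability that some $J$ of size $n$ has $\rho(J)\le r$ is at most*

$$(2eN/n)^n\exp\{-q(N-n-r)(n-r)\}.$$

*Proof.* There are at most $(eN/n)^n2^n$ choices of $J$ and of $r$ columns that span the others. Condition on these $r$ columns. A vector in their span is determined by some fixed set of $r$ coordinates. So each remaining column independently lies in the span with probability at most $(1-q)^{N-n-r}$. ∎

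**Lemma C.2.** *Let $k\ge2$, let $a_1,\dots,a_k$ be nonzero reals, and let $\xi_j$ be independent Bernoulli$(p)$ variables, with $0<p<1$. For every real $b$,*

$$\mathbb P\Big(\sum_ja_j\xi_j\ne b\Big)\ge\max\Big\{2\sigma,\ \tfrac18\min\{k\sigma,1\},\ 1-C(k\sigma)^{-1/2}\Big\},$$

*where $C$ is an absolute constant.*

*Proof.* The third bound is the Kolmogorov–Rogozin inequality [26].

For the first, condition on all but two variables. Two outcomes differing in one coordinate cannot both give $b$. So the outcomes giving $b$ lie in $\{00,11\}$ or in $\{01,10\}$, and have probability at most $1-2\sigma$.

For the second, we may assume $p=q$, replacing $\xi_j$ by $1-\xi_j$ if necessary. Suppose that $kq\le1$, so that $(1-q)^k\ge1/4$. If $b\ne0$, the all-zero outcome misses $b$. If $b=0$, every outcome with a single one misses $b$. In either case the probability of missing is at least $kq/4$. If $kq>1$, condition on all but $\lfloor1/q\rfloor$ variables to obtain the bound $1/8$. ∎

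### C.2. Dense graphs

Assume that $N\sigma/\log N\to\infty$. Put $\nu=2N\sigma\le N/2$, and fix $\gamma\in(0,1/4)$. We show that w.h.p.

$$\kappa(G)\ge\min\{\delta,r\},\qquad r=\lfloor(1-2\gamma)\nu\rfloor. \tag{C.3}$$

Call $J$ *small* if $|J|\le(1-\gamma)\nu$.

*Step 1: large cuts.* If $(1-\gamma)\nu<n\le N/2$, then $n-r\ge\gamma n$ and $N-n-r\ge\gamma N$. The bound of Lemma C.1 is at most $(2eN)^ne^{-\gamma^2N\sigma n}$, whose sum over $n$ is $o(1)$. So w.h.p. $\rho(J)>r$ for all these cuts.

*Step 2: pairs of columns.* For $|Y|=2$, the size of $\Gamma(Y)$ is binomial with parameters $N-2$ and $2\sigma$. By Chernoff's inequality, w.h.p. it exceeds $(1-\gamma)\nu$ for every pair. By (C.2), for small $J$ the matrix $G[J^c,J]$ then has no kernel vector with support of size two.

*Step 3: larger dependent sets.* Suppose that $J$ is small and that $Y$ is a minimal dependent set of $k\ge3$ columns of $G[J^c,J]$. There is a set $T\subseteq J^c$ of $k-1$ rows such that the kernel of $G[T,Y]$ is spanned by one vector $y$. This vector has no zero entry, and every row of $G[Y^c,Y]$ that is not orthogonal to it has its index in $J$.

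Fix $Y$ and $T$, and condition on $G[T,Y]$, which determines $y$ up to scale. The rows outside $Y\cup T$ remain independent. Choose $\eta\in(0,\gamma/4]$ with $2\eta\log(e/\eta)\le\gamma^2/256$.

Suppose first that $k\le\eta N$. By Lemma C.2, the expected number of these rows that are not orthogonal to $y$ is

$$\mu\ge(1-\gamma/2)\,N\max\big\{2\sigma,\tfrac18\min\{k\sigma,1\}\big\}.$$

Their actual number is at most $|J|\le(1-\gamma/2)\mu$. By Chernoff's inequality, this has probability at most

$$e^{-\gamma^2\mu/8}\le\exp\{-\gamma^2N\min\{k\sigma,1\}/128\}.$$

The number of pairs $(Y,T)$ is at most $(eN/k)^{2k}$. For large $N$, this is at most $\exp\{\gamma^2N\min\{k\sigma,1\}/256\}$, by the choice of $\eta$ and because $N\sigma/\log N\to\infty$. Summing over $k$ gives at most $Ne^{-\gamma^2N\sigma/256}=o(1)$.

If $k>\eta N$, then $\sigma>\eta/2$. Fix $J$ as well. At least $\gamma N$ rows lie outside $J\cup T$, and by Lemma C.2 each is orthogonal to $y$ with probability $O(N^{-1/2})$. There are at most $8^N$ triples $(J,Y,T)$, so the total probability is again $o(1)$.

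*Conclusion.* By Steps 2 and 3, w.h.p. for every small $J$ the matrix $G[J^c,J]$ has at most one zero column, and its nonzero columns are independent. If it has a zero column, then $|J|\ge\delta+1$. Hence $\rho(J)\ge\min\{|J|,\delta\}$. Together with Step 1, this proves (C.3).

In this regime, $\delta=(1+o(1))Np$ w.h.p. If $p\le1/2-\varepsilon$, then $\nu\ge(1+2\varepsilon)Np$, and taking $\gamma=\varepsilon/4$ gives $r\ge\delta$ w.h.p. With (C.1), this proves part (a) in the dense regime.

For part (b), let $J=\{1,2\}\cup\Gamma(\{1,2\})$. Two columns of $A[J^c,J]$ coincide, so $\kappa(A)<|J|=(1+o(1))\nu$ w.h.p. Combining this with (C.1) and (C.3), and letting $\gamma\to0$, proves (b).

### C.3. Sparse graphs

Passing to subsequences, it remains to prove (a) when $d=Np\le\log^2N$. If $d\le0.99\log N$, then $\delta=0$ w.h.p., and (C.1) suffices. So assume $d>0.99\log N$.

Put $\mu_j=Ne^{-d}d^j/j!$ and $\omega=\log\log N$. Let $t\ge0$ be the least integer with $\mu_t>\omega$. Stirling's formula gives $t\le d$. The expected number of columns of $A$ with exactly $t$ ones is $(1+o(1))\mu_t\to\infty$. By the standard second moment estimate [21, Chapter 3], or by independence in the directed model, $\delta\le t$ w.h.p.

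The connectivity theorems for random graphs and digraphs [21, 27] imply that w.h.p. either $\delta=0$ or the graph is strongly connected. This settles the case $t\le1$.

Let $t\ge2$ and $r=t-1$, so that $1\le r\le d$ and $\mu_r\le\omega$. We must exclude sets $J$ of size $n\le N/2$ with $\rho(J)<\min\{n,\delta\}$. On the event $\delta\le t$, such a set has $\rho(J)\le r$.

*Case $n\ge N^{1/4}$.* The bound of Lemma C.1 is

$$\exp\Big\{n\big[\log(2eN/n)-(1-o(1))(1-n/N)\,d\big]\Big\}.$$

Treating $n\le N/10$ and $n>N/10$ separately shows that the bracket is at most $-0.1\log N$ for large $N$. The sum over $n$ is $o(1)$.

*Case $n<N^{1/4}$.* Take a kernel vector of $G[J^c,J]$ with maximal support $Y$, and put $k=|Y|$. All kernel vectors are supported in $Y$, so $k\ge n-\rho(J)$. By (C.2),

$$|\Gamma(Y)|\le n-k\le\rho(J)<\delta.$$

This forces $k\ge2$ and $|\Gamma(Y)|\le r$.

For fixed $Y$, the size of $\Gamma(Y)$ is binomial with parameters $N-k$ and $\pi=kp(1-p)^{k-1}$. For $j\le r$ and $k<N^{1/4}$, we have $\pi(N-k-j)=kd-o(1)$ uniformly. Thus $\mathbb P(|\Gamma(Y)|=j)\le2e^{-kd}(kd)^j/j!$. These bounds at least double with each increase of $j$ up to $r$. The expected number of such sets $Y$ of size $k$ is therefore at most

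$$4N^ke^{-kd}\frac{(kd)^r}{r!}=4\mu_rk^r\Big(\frac{\mu_r\,r!}{d^r}\Big)^{k-1}\le4\omega\Big(\omega\,\frac{2^rr!}{d^r}\Big)^{k-1},$$

where we used $k\le2^{k-1}$. The sequence $2^rr!/d^r$ is log-convex, so its maximum on $1\le r\le\lfloor d\rfloor$ is at an endpoint. For large $d$ this maximum is $2/d$. The sum over $k\ge2$ is thus $O(\omega^2/d)=o(1)$.

Hence $\kappa(G)\ge\delta$ w.h.p., and (C.1) completes the proof. ∎

## Appendix D. Proof of Theorem 5.2

The construction of Appendix A.3 is not available, since small principal minors now vanish. Instead, we prepare many orders in advance and show that, for every schedule, one of them satisfies Lemma A.1. Constants below depend only on $p$.

Let $|U|=|V|=n$. For part (a), call $(U,V)$ *good* if there is a bijection $f:U\to V$ with $A_{i,f(i)}=1$ for all $i\in U$. For part (b), call it good if $\det A[U,V]\ne0$. In both cases,

$$\mathbb P\big((U,V)\text{ is not good}\big)\le Ce^{-cn}. \tag{D.1}$$

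For (a), Hall's theorem shows that a pair that is not good has an $a\times b$ zero block with $a+b=n+1$. There are at most $2n^{2j}$ blocks with $\min\{a,b\}=j$, and each contains at least $j(n-1)/4$ independent Bernoulli entries. A union bound gives (D.1).

For (b), we use a consequence of a theorem of Basak and Rudelson [28, Theorem 1.11], which is also used in [1]. For fixed $p$, the sum of an $n\times n$ directed Erdős–Rényi adjacency matrix and a fixed diagonal matrix with entries in $[0,1]$ is singular with probability at most $Ce^{-cn}$. Arrange $A[U,V]$ so that the entries $A_{ii}$, $i\in U\cap V$, lie on its diagonal, and condition on that diagonal. This gives (D.1).

Put $s=\lfloor N^{1/3}\rfloor$, $m=\lceil s\log^2N\rceil$ and $\ell=\lfloor N/m\rfloor$. Fix disjoint sets $B_1,\dots,B_\ell$ of size $m$. For each $j$, fix an order of $[N]$ that begins with $B_j$. For a tight steady schedule and one of these orders, call the pair $(U_k,V_{k-1})$ from (A.1) *early* if $n_{k-1}\le m$, and *late* otherwise.

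*Late pairs.* A pair is determined by $j$, $n_{k-1}$, $S_{k-1}$ and $S_k$, so there are at most $N^{2s+2}$ possibilities. Since $N^{2s+2}e^{-cm}\to0$, w.h.p. all late pairs are good, for all schedules and all $\ell$ orders.

*Early pairs.* For a given order, these depend only on the *head* $(S_1,\dots,S_h)$ of the schedule, where $h$ is the first index with $n_h>m$. A head has at most $2m$ nudges and no empty step, so there are at most $(2N)^{2m+1}$ heads.

Fix a head, and let $T$ be the union of its sets. For large $N$, at least $\ell-2m\ge\ell/2$ of the sets $B_j$ avoid $T$. For such $j$, let $\mathcal E_j$ be the event that all early pairs of the $j$th order are good. It depends only on $A[B_j,B_j\cup T]$. These events are therefore independent, in both graph models.

We claim that $\mathbb P(\mathcal E_j)\ge c_0>0$. Since no step is empty, the sizes $n_{k-1}$ of the pairs are distinct integers, each at least $|S_1|$.

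- For (b), choose $s_0$ with $\sum_{n\ge s_0}Ce^{-cn}\le1/2$, and apply (D.1).
- For (a), each early pair admits a bijection without fixed points. This is automatic for size $n\ge2$. For $n=1$ we have $k=2$, and the sets $U_2\subseteq B_j$ and $V_1\subseteq T$ are disjoint. So a pair of size $n$ is good with probability at least $p^n$. Goodness is an increasing event, and Harris's inequality [29] gives

$$\mathbb P(\mathcal E_j)\ge\prod_{n\ge1}\max\{p^n,\,1-Ce^{-cn}\}>0.$$

The probability that some head has no successful order is thus at most $(2N)^{2m+1}e^{-c_0\ell/2}$. This is $o(1)$, since $m=N^{1/3+o(1)}$ and $\ell=N^{2/3-o(1)}$.

*Conclusion.* W.h.p., every tight schedule under consideration has an order for which all pairs are good. Also, w.h.p. the graph is strongly connected and $([N],[N])$ is good.

For (b), put $H=A$. For (a), replace the nonzero entries of $A$ by algebraically independent positive numbers to obtain $H$. In both cases, $\det H[U,V]\ne0$ for every good pair. In particular, $H$ is nonsingular.

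The reduction (R3) preserves steadiness and the set $S_1$. By Lemma A.1, (R2) and (R3), there is $\theta>0$ such that all the schedules in question have full rank for $\operatorname{diag}(\theta)H$. Lemma B.2, with $G=H$ and $\zeta=0$, turns this matrix into a stochastic matrix of the required form. A final application of (R2) completes the proof. ∎
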